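# Weak Overlap Obstructs Only Exceptional Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many treatment rules one logging policy can make hard to learn. Lower bounds under weak overlap place the poorly explored region on the optimal decision boundary. We instead fix an arbitrary logging policy and let the optimal linear rule vary. Suppose the treatment contrast has margin exponent $\alpha$ and vanishes at the matching order on the boundary. Under positivity alone, an unclipped cross-fitted rule attains the randomized-trial regret $n^{-(1+\alpha)/(2+\alpha)}$, plus the product of its nuisance errors, outside a set of optimal rules of Hausdorff dimension at most one. The bound on the dimension is sharp and does not grow with the number $d$ of covariates. With Gaussian covariates, overlap on any set of probability $\eta$ gives the trial exponent for all but a fraction $6\exp(-c\eta^8d)$ of directions, even when assignment is deterministic elsewhere. When overlap has tail exponent $1/\gamma$, we determine the whole spectrum of rates. For $0<s<1$, the largest possible dimension of the set of rules with regret exponent at most

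$$r_s=\frac{1+\alpha}{2+\alpha+\alpha\gamma(1-s)}$$

is exactly $s$. The known lower-bound exponent for joint margin–overlap decay is the point $s=\alpha/(1+\alpha)$ of this spectrum.

## 1 Introduction

Guarantees for learning treatment rules from logged data usually require the propensity score to stay away from zero and one [Kitagawa and Tetenov, 2018, Athey and Wager, 2021]. For estimating average effects, some quantitative restriction is necessary, since attainable rates depend on the tails of the propensity score [Khan and Tamer, 2010]. CausalSmith [2026] finds a related obstruction to choosing treatments. When weak overlap and small contrasts can occur together, the minimax regret exponent is at most

$$r_\star(\alpha,\gamma)=\frac{1+\alpha}{2+\alpha+\alpha\gamma/(1+\alpha)},$$

which is below the randomized-trial exponent $A_\alpha=(1+\alpha)/(2+\alpha)$.

That construction tailors the logging policy to one decision boundary and one sample size. An analyst faces a logging policy that is already fixed. This paper determines for how many boundaries such a policy can produce the obstruction. There are three main answers.

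First, positivity is enough for nearly every rule. Linear rules form a $d$-dimensional family. Theorem 1 shows that every measurable propensity with values in $(0,1)$ permits the trial rate outside a subset of dimension at most one. The learner uses estimated nuisances and has no inverse weights, clipping level, or tuning parameter. The theorem also constructs logging policies under which every learner is arbitrarily slow on a set of dimension one.

Second, in high dimension even positivity can be dropped. Theorem 2 gives finite-sample bounds, with dimension-free constants, outside an exponentially small fraction of directions. For Gaussian covariates, it suffices that a fixed fraction of the population has overlap. That subpopulation may have any shape, and the average treatment effect need not be identified.

Third, Theorem 3 gives the exact trade-off between the severity of the obstruction and the number of rules it affects. One learner, which uses the logged propensity but no exponent, attains the entire spectrum $r_s$. The matching lower bounds hold at fixed populations that do not change with $n$. Theorem 4 then removes the boundary condition on the contrast and finds the exact exponent at almost every rule.

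The mechanism is geometric. To hide a boundary, the weak-overlap region must occupy a substantial part of a thin slab around it. Slabs around different boundaries have small intersections, so a region of small probability can do this for few of them.

Section 2 discusses earlier work and Section 3 gives the model. Sections 4–6 state the results, and Section 7 discusses their scope. The appendices contain all proofs.

## 2 Related Literature

This paper draws on three literatures: treatment choice, transfer learning, and integral geometry.

In treatment choice, Kitagawa and Tetenov [2018] obtain the exponent $A_\alpha$ under strict overlap. Later work handles weak overlap through pessimism [Jin et al., 2025] or clipping [Liu et al., 2026, CausalSmith, 2026], and Dorn [2026] studies the corresponding inference problem. These guarantees depend on quantitative coverage of the population. Kallus [2021] observes that positive reweighting preserves the optimal rule in a well-specified class, and proposes overlap weights. Our first learner is a retargeted rule in this sense, with a residual-product score of the kind used by Robinson [1988] and Nie and Wager [2021]. We determine when retargeting loses nothing in the rate of *unweighted* regret.

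In transfer learning, Hanneke and Kpotufe [2019] derive classification rates from an assumed transfer exponent. Our visibility condition corresponds to a marginal transfer exponent of one, and Proposition 1 is a standard localization argument under that condition. Our second learner adapts their use of simultaneous empirical comparisons. What is new is that visibility holds automatically outside exceptional sets whose size we determine. No parametric model for the contrast is used.

In integral geometry, a family of hyperplanes of dimension greater than one is known to have a union of positive volume [Oberlin, 2014; see also Falconer and Mattila, 2016]. This is the source of the threshold in Theorem 1. Lemma 2 uses the classical second-moment and energy arguments of Córdoba [1977] and Kaufman [1968]. Klartag and Regev [2011] show that a random equator samples a subset of the sphere accurately, with exponentially small failure probability. We borrow their device of averaging over the bad directions. Theorem 2 needs a conclusion that holds simultaneously for all intercepts, scales, and competing rules.

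**Table 1: Closest comparisons**

| Reference | Overlap condition | Conclusion |
|---|---|---|
| Kitagawa and Tetenov [2018] | Strict overlap | Exponent $A_\alpha$ |
| Kallus [2021] | Enters through the weights | Same optimal rule, lower-variance criterion |
| Hanneke and Kpotufe [2019] | Assumed transfer exponent | Minimax classification rates given that exponent |
| CausalSmith [2026] | Joint margin–overlap decay | Worst-case exponent at most $r_\star$ |
| This paper | Positivity, a subpopulation with overlap, or a tail bound | Exponent $A_\alpha$ off an exceptional set, and the exact spectrum on it |

## 3 Setup and Assumptions

We observe $n\ge4$ independent copies of $O=(X,A,Y)\in\mathbb R^d\times\{0,1\}\times[-1,1]$, where $d\ge2$. The *design* consists of the covariate law $P_X$ and the propensity $e(x)=P(A=1\mid X=x)$. Write $p=\min\{e,1-e\}$.

A *population* $P$ consists of a design and a conditional outcome law for each arm, with means $\mu_0,\mu_1$ and contrast $\tau=\mu_1-\mu_0$. Where $p=0$, one of these laws is counterfactual. A *learner* is a sequence of jointly measurable maps from the sample and $x$ to $\{0,1\}$. In lower bounds it may know the design.

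**Definition 1.** [`def:rules`] (Rules and regret) *The oracle rule is $\pi_P^\star=\mathbf 1\{\tau\ge0\}$, and the regret of $\pi$ is*

$$R_P(\pi)=\int|\tau|\,\mathbf 1\{\pi\ne\pi_P^\star\}\,dP_X .$$

*For $\theta=(w,t)\in\Theta=S^{d-1}\times(-\tfrac12,\tfrac12)$, put $\ell_\theta(x)=w\cdot x-t$ and $\pi_\theta=\mathbf 1\{\ell_\theta\ge0\}$. Write*

$$|\theta-\theta'|=\|w-w'\|+|t-t'|,\qquad D(\theta,\theta')=\{\pi_\theta\ne\pi_{\theta'}\}.$$

Hausdorff dimension is denoted by $\dim$, so $\dim\Theta=d$. The uniform probability measure on $S^{d-1}$ is $\sigma$.

**Assumption 1.** [`ass:covariates`] (Planar marginals) *The orthogonal projection of $X$ onto every two-dimensional subspace has a density $f$ satisfying*

$$K^{-1}\mathbf 1\{\|y\|\le1\}\le f(y)\le K\exp(-\|y\|/K).$$

The standard Gaussian satisfies this with a universal $K$. So does every isotropic log-concave law after a universal rescaling [Lovász and Vempala, 2007]. Each $w\cdot X$ then has a bounded density that is at least $1/K$ on $[-\frac12,\frac12]$.

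The remaining assumptions are imposed only where they are named.

**Assumption 2.** [`ass:support`] (Bounded support) *For some $B\ge1$, $\|X\|\le B$ almost surely.*

**Assumption 3.** [`ass:positivity`] (Positivity) *$p(X)>0$ almost surely.*

**Assumption 4.** [`ass:tail`] (Overlap tail) *For some $\gamma>0$ and $C_o<\infty$, $P_X\{p\le q\}\le C_oq^{1/\gamma}$ for all $q>0$.*

For comparison, the joint decay condition of CausalSmith [2026] is

$$P_X\{p\le q,\ 0<|\tau|\le u\}\le C_ou^\alpha q^{1/\gamma}\qquad(0<u\le u_0,\ 0<q\le c_ou^\gamma).\tag{1}$$

When $0<|\tau|\le u_0$ almost surely, it implies Assumption 4 with a possibly larger constant.

**Definition 2.** [`def:classes`] (Population classes) *Fix a design and $\alpha>0$. The class $\mathcal Q(\theta)$ contains the populations with that design such that $\pi_P^\star=\pi_\theta$ almost everywhere and*

$$P_X\{|\tau|\le u\}\le C_mu^\alpha\qquad(u>0).$$

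*The subclass $\mathcal P(\theta)$ also requires $|\tau|\le L|\ell_\theta|^{1/\alpha}$.*

For $\alpha=1$, the extra requirement holds for any $L$-Lipschitz contrast that vanishes on the boundary. Neither class imposes smoothness on $e$ or $\mu_0$. Lower bounds assume that $L\ge1$ and that $C_m$ exceeds a constant depending on $K$ and $\alpha$.

Throughout,

$$\kappa=1+\frac1\alpha,\qquad A_\alpha=\frac{\kappa}{2\kappa-1},\qquad\Lambda=\frac{d\log n}{n}.$$

Constants $c,C$ depend on $K,\alpha,C_m,L$. Under Assumption 2 or 4 they may also depend on $d$ and the other fixed parameters. A constant $C_\theta$ may further depend on $\theta$ and the design.

**Definition 3.** [`def:visible`] (Visibility) *A rule $\theta$ is $(q,\lambda)$-visible if*

$$P_X\big(D(\theta,\theta')\cap\{p>q\}\big)\ge\lambda|\theta-\theta'|\qquad\text{for all }\theta'\in\Theta .$$

Visibility depends on the design and the rule, and not on the outcomes.

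## 4 Trial Rates under Positivity Alone

Split the sample into two balanced folds. For each fold $k$, let $\hat e^{(-k)}\in[0,1]$ and $\hat\mu_a^{(-k)}\in[-1,1]$ be estimates trained on the other fold.

**Definition 4.** [`def:residual-rule`] (Residual-score rule) *On each fold, using its nuisance estimates, put*

$$\psi(O)=\{A-\hat e(X)\}\{2Y-\hat\mu_0(X)-\hat\mu_1(X)\}.$$

*Let $\hat\theta_n$ maximize $\sum_i\pi_\theta(X_i)\psi(O_i)$, and write $\hat\pi_n=\pi_{\hat\theta_n}$. The nuisance remainder is*

$$b_n=\mathbb E_P\max_k\int|\hat e^{(-k)}-e|\,\big|\hat\mu_0^{(-k)}+\hat\mu_1^{(-k)}-\mu_0-\mu_1\big|\,dP_X .$$

Here and below, ties are broken along a countable pointwise dense subclass. With $L_2(P_X)$ nuisance errors at most $r_{e,n}$ and $r_{\mu,n}$, we have $b_n\le2r_{e,n}r_{\mu,n}$. With a known propensity, $b_n=0$ for any outcome estimates.

**Proposition 1.** [`prop:visible`] (Rate at a visible rule) *Under Assumption 1, let $\theta$ be $(q,\lambda)$-visible and let $P\in\mathcal Q(\theta)$. Then*

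$$\mathbb E_P|\hat\theta_n-\theta|^\kappa\le C\left\{\left(\frac{\Lambda}{q^2\lambda^{2\kappa}}\right)^{A_\alpha}+\frac{b_n}{q\lambda^\kappa}\right\}.\tag{2}$$

*If $P\in\mathcal P(\theta)$, the same bound holds for $\mathbb E_PR_P(\hat\pi_n)$. Under Assumption 2, $\Lambda$ may be replaced by $1/n$.*

The first main result removes the visibility hypothesis.

**Theorem 1.** [`thm:positivity`] (One-dimensional exceptional set) *Let Assumptions 1–3 hold.*

*(a) There is a Borel set $\mathcal E\subset\Theta$, determined by the design, with $\dim\mathcal E\le1$, such that for all $\theta\notin\mathcal E$, all $n$, and all $P\in\mathcal P(\theta)$,*

$$\mathbb E_PR_P(\hat\pi_n)\le C_\theta\big(n^{-A_\alpha}+b_n\big).$$

*For $P\in\mathcal Q(\theta)$, the same bound holds for $\mathbb E_P|\hat\theta_n-\theta|^\kappa$.*

*(b) For every design, including $e\equiv\frac12$, and every learner $\pi_n$,*

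$$\limsup_n\ n^{A_\alpha}\sup_{P\in\mathcal P(\theta)}\mathbb E_PR_P(\pi_n)>0\qquad\text{for almost every }\theta .$$

*(c) Given $P_X$ and any positive sequence $\varepsilon_n\to0$, there are a propensity with values in $(0,1)$ and a family of populations $P_\theta\in\mathcal P(\theta)$ such that every learner satisfies*

$$\dim\Big\{\theta:\ \limsup_n\ \varepsilon_n^{-1}\,\mathbb E_{P_\theta}R_{P_\theta}(\pi_n)=\infty\Big\}=1 .$$

The bound in (a) has the form that CausalSmith [2026] obtains, up to logarithms, under strict overlap. Off $\mathcal E$, weak overlap changes the order of neither the sampling term nor the nuisance term.

The almost-everywhere conclusion extends to nonlinear scores, rectangles, and trees with fixed splitting variables.

**Proposition 2.** [`prop:thresholds`] (General threshold rules) *Let $P_X$ be arbitrary and assume positivity. Consider a pointwise measurable VC class*

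$$\pi_{(\vartheta,t)}(x)=\Psi\big(\mathbf 1\{g_1(x,\vartheta)\ge t_1\},\dots,\mathbf 1\{g_J(x,\vartheta)\ge t_J\}\big),$$

*where $\Psi$ is Boolean and each $g_j$ is 1-Lipschitz in $\vartheta$. Use the distance $\|\vartheta-\vartheta'\|+\|t-t'\|$, and apply Definitions 2 and 4 to this class. For every $\vartheta$ and Lebesgue-almost every $t$, the following holds at $\theta=(\vartheta,t)$. If*

$$\inf_{\theta'\ne\theta}P_X(D(\theta,\theta'))/|\theta-\theta'|>0,$$

*then $\mathbb E_P|\hat\theta_n-\theta|^\kappa\le C_\theta(n^{-A_\alpha}+b_n)$ for all $P\in\mathcal Q(\theta)$.*

## 5 Finite-Sample Bounds without Positivity

The constant in Theorem 1 depends on the rule. The next result has uniform constants and allows assignment to be deterministic on part of the population.

**Theorem 2.** [`thm:high-dimension`] (Exponentially few exceptional directions) *Let Assumption 1 hold and let $d\ge4$. Fix any measurable propensity and any $q>0$ with $\eta=P_X\{p>q\}>0$.*

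*(a) There is a set $\mathcal W\subset S^{d-1}$ with*

$$\sigma(\mathcal W)\le\{C(1-\eta)\}^{d-1}$$

*such that every $(w,t)\in\Theta$ with $w\notin\mathcal W$ is $(q,c)$-visible. The constants depend only on $K$.*

*(b) If $X\sim N(0,I_d)$, there is a set $\mathcal W$ with*

$$\sigma(\mathcal W)\le6\exp(-c\eta^8d)$$

*such that every $(w,t)\in\Theta$ with $w\notin\mathcal W$ is $(q,c\eta^6)$-visible. The constant is universal.*

*In either case, for all these rules, all $n$, and all $P\in\mathcal P(\theta)$,*

$$\mathbb E_PR_P(\hat\pi_n)\le C_{q,\eta}\left\{\left(\frac{d\log n}{n}\right)^{A_\alpha}+b_n\right\},$$

*where $C_{q,\eta}$ is read from (2) and does not depend on $d$, $\theta$, or the shape of $\{p>q\}$.*

Strict overlap becomes more restrictive as covariates are added [D'Amour et al., 2021]. Theorem 2 identifies an opposing effect. At a fixed fraction $\eta$ of units with overlap, the bound on the fraction of affected directions decays exponentially in $d$.

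## 6 The Spectrum of Regret Exponents

We now describe the exceptional rules when overlap has a polynomial tail. In this section the propensity is known. For $q\in\{\frac14,\frac18,\dots\}$, let $G_q=\{q<p\le2q\}$. Let $\Gamma=(A-e)Y/\{e(1-e)\}$, and write $P_n$ for the empirical measure.

**Definition 5.** [`def:stratified-rule`] (Stratified comparison rule) *The rule $\tilde\pi_n=\pi_{\tilde\theta_n}$ minimizes*

$$T(\theta)=\max_{q\ge1/n}\ \sup_{\theta'}\ \frac{P_n[(\pi_{\theta'}-\pi_\theta)\Gamma\mathbf 1_{G_q}]}{\sqrt{P_n(D(\theta,\theta')\cap G_q)\,\Lambda/q}+\Lambda/q}.$$

*For any learner $\pi=(\pi_n)$, its regret exponent at $\theta$ is*

$$r(\pi;\theta)=\liminf_n\frac{-\log\sup_{P\in\mathcal P(\theta)}\mathbb E_PR_P(\pi_n)}{\log n}.$$

**Theorem 3.** [`thm:spectrum`] (Exact spectrum) *Let Assumptions 1 and 2 hold, and put $r_s=(1+\alpha)/\{2+\alpha+\alpha\gamma(1-s)\}$.*

*(a) Under Assumption 4, $r(\tilde\pi;\theta)\ge r_0$ for every $\theta$, and*

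$$\dim\{\theta:r(\tilde\pi;\theta)\le r_s\}\le s\qquad\text{for every }0\le s<1 .$$

*(b) Given $P_X$, $\gamma>0$, and $0<s<1$, there are a propensity satisfying Assumption 4 and a family of populations $P_\theta\in\mathcal P(\theta)$ such that every learner satisfies*

$$\dim\Big\{\theta:\ \limsup_n\ n^{r_s}\,\mathbb E_{P_\theta}R_{P_\theta}(\pi_n)>0\Big\}\ge s .$$

*If $s\ge\alpha/(1+\alpha)$, these populations also satisfy (1) for a sufficiently large $C_o$.*

Maximizing over propensities that satisfy Assumption 4 therefore gives

$$\max_e\ \min_{\pi}\ \dim\{\theta:r(\pi;\theta)\le r_s\}=s\qquad(0<s<1).$$

Since $r_{\alpha/(1+\alpha)}=r_\star(\alpha,\gamma)$, the exponent of CausalSmith [2026] can be forced on a set of dimension $\alpha/(1+\alpha)$, and on no set of larger dimension. For $\alpha=1$, this dimension is $\frac12$ for every $d$.

The last result concerns the larger class $\mathcal Q(\theta)$. There the contrast may be large on the poorly explored part of the boundary region and small on the rest.

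**Theorem 4.** [`thm:rough`] (Unrestricted contrast magnitudes) *Let Assumptions 1 and 2 hold, and put*

$$\chi=\frac1{1+\max\{1,\gamma\}},\qquad\bar r=\frac{\alpha+2\chi}{2+\alpha}.$$

*(a) Under Assumption 4, for every $w$ and almost every $t$,*

$$\sup_{P\in\mathcal Q(\theta)}\mathbb E_PR_P(\tilde\pi_n)\le C_\theta\,n^{-\bar r}(\log n)^4 .$$

*(b) The propensity $e(x)=\frac12\min\{1,|x_1|,|x_2|\}^\gamma$ satisfies Assumption 4. Under it, every learner has*

$$\limsup_n\ n^{\bar r}\sup_{P\in\mathcal Q(\theta)}\mathbb E_PR_P(\pi_n)>0\qquad\text{for almost every }\theta .$$

Thus the trial exponent is guaranteed at almost every rule without a boundary condition exactly when $\gamma\le1$. For heavier tails the exponent stays above $\alpha/(2+\alpha)$, whereas $r_\star\to0$ as $\gamma\to\infty$.

## 7 Discussion, Limitations, and Open Question

The results separate choosing a rule from evaluating it. An average effect depends on the contrast throughout the population. A well-specified linear rule can be located from a part of its boundary, and a fixed logging policy can conceal few boundaries. This is consistent with worst-case lower bounds, which select one of the concealed boundaries. The worst-case nuisance question posed by CausalSmith [2026] is not addressed here.

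The analysis has four limitations.

- The oracle must belong to the policy class.
- A small exceptional set can contain the rule of interest. For example, Theorem 2 does not exclude that all sparse directions are exceptional.
- The upper bounds in Section 6 use the true propensity.
- Both learners solve nonconvex problems, and no computational guarantee is claimed.

**Definition 6.** [`oeq:rough-spectrum`] (Spectrum question) *Under Assumption 4, what is the largest possible dimension of the set of rules whose regret exponent over $\mathcal Q(\theta)$ is at most a given $r<\bar r$?*

Theorem 4 shows that this set is null for $\tilde\pi$. Finding its dimension appears to require sharp bounds for sets that occupy a vanishing fraction of many slabs.

# Appendices

## A Geometric Details

Assumption 1 holds throughout Appendices A–C. Put

$$S_u(\theta)=\{|\ell_\theta|\le u\},\qquad M_u(E,\theta)=u^{-1}P_X(E\cap S_u(\theta)),\qquad a(w,w')=\sqrt{1-(w\cdot w')^2}.$$

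Hyperplanes are $P_X$-null, so $M_u(E,\theta)$ is continuous in $(u,\theta)$. Parameters witnessing a strict inequality for $M_u$ can therefore be selected measurably from a countable dense set.

**Lemma 1.** [`lem:wedges`] (Wedges) *Let $\delta=|\theta-\theta'|>0$ and $D=D(\theta,\theta')$.*

*(a) There is $g(x)=v_0+v\cdot x$, with $v\perp w$ and $v_0^2+\|v\|^2=1$, such that for every $\zeta>0$,*

$$D\supset\{0<\ell_\theta<\zeta\delta/3,\ g>\zeta\}\cup\{-\zeta\delta/3<\ell_\theta<0,\ g<-\zeta\}.\tag{3}$$

*(b) $P_X(D\cap S_\delta(\theta))\ge c_1\delta$, where $c_1=1/(48K)$.*

*(c) $P_X(D)\le C\delta$, and $R_P(\pi_{\theta'})\le C\delta^\kappa$ for $P\in\mathcal P(\theta)$. Under Assumption 2, $D\subset S_{B\delta}(\theta)$ up to a fixed null set.*

*Proof.* (a) Put $\rho=w\cdot w'$ and $h^2=1-\rho^2+(t'-\rho t)^2$, with $h\ge0$. Then $\ell_{\theta'}=\rho\ell_\theta-hg$ for some $g$ of the stated form.

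If $\rho\le0$, then (3) follows from $(\rho,h)\ne(0,0)$. If $\rho>0$, then $\|w-w'\|\le\sqrt2h$ and $|t-t'|\le h+(1-\rho)/2\le3h/2$. Hence $\delta\le3h$, which gives (3).

(b) Take $\zeta=\frac14$ and write $v=\|v\|\bar v$ with a unit vector $\bar v\perp w$. If $v_0\ge0$, the first set in (3) contains $\{0<\ell_\theta<\delta/12,\ \frac14<\bar v\cdot x<\frac12\}$. Since $\delta\le3$, this rectangle lies in the unit disc of the plane spanned by $w,\bar v$. Its area is $\delta/48$. If $v_0<0$, use the second set.

(c) On $D$ we have $|\ell_\theta|\le|\ell_\theta-\ell_{\theta'}|$, which gives the last claim. Use coordinates $(z,y)$, with $z=w\cdot x$, in a plane containing $w,w'$. On $D$, $|z-t|\le\delta(1+|z|+|y|)$. For $\delta\le\frac12$ this implies $|z-t|\le\delta(3+2|y|)$. Integrate $1$ and $L|z-t|^{1/\alpha}$ over this region against $K\exp(-|y|/K)$. For $\delta>\frac12$ the bounds are trivial. □

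Part (b) gives a sufficient condition for visibility:

$$\sup_{u>0}M_u(\{p\le q\},\theta)\le c_1/2\quad\Longrightarrow\quad\theta\text{ is }(q,c_1/2)\text{-visible}.\tag{4}$$

**Lemma 2.** [`lem:energy`] (Energy bound) *For a probability measure $\nu$ on $\Theta$, a measurable width $u(\theta)>0$, and a measurable set $E$,*

$$\left(\int M_{u(\theta)}(E,\theta)\,d\nu\right)^2\le C\,P_X(E)\iint\frac{d\nu(\theta)\,d\nu(\theta')}{a(w,w')+\max\{u(\theta),u(\theta')\}}.$$

*Under Assumption 2, $a(w,w')$ may be replaced by $\min\{|\theta-\theta'|,|\theta+\theta'|\}$.*

*Proof.* Apply Cauchy–Schwarz in $L_2(P_X)$ to $\mathbf 1_E$ and $\int u(\theta)^{-1}\mathbf 1_{S_{u(\theta)}(\theta)}\,d\nu$. It remains to show, for $u\ge u'$, that

$$P_X(S_u(\theta)\cap S_{u'}(\theta'))\le Cuu'/(a+u).$$

The left side is at most $Cu'$. It is also at most $4Kuu'/a$, since the intersection projects to a parallelogram of area $4uu'/a$. This proves the first assertion.

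For the second, change the sign of $\theta'$ if needed so that $w\cdot w'\ge0$. Then $\|w-w'\|\le\sqrt2a$. If the intersection has positive probability, $|t-t'|\le B\|w-w'\|+2u$. Hence $|\theta-\theta'|\le C(a+u)$. □

**Lemma 3.** [`lem:sphere`] (Spherical averages) *Let $d\ge4$, $\sigma(\mathcal W)=\epsilon>0$, and $\nu=\sigma(\cdot\mid\mathcal W)$. For unit $w$ and $\|v\|\le1$,*

$$\int a(w,w')^{-2}d\nu(w')\le3\epsilon^{-2/(d-1)},\qquad\int(v\cdot w')^2d\nu(w')\le\frac2d\log\frac6\epsilon .$$

*Proof.* Under $\sigma$, the variable $a$ has density proportional to $a^{d-2}(1-a^2)^{-1/2}$ on $(0,1)$. The second factor is increasing, so $\sigma\{a\le u\}\le u^{d-1}$. The first integral is therefore at most $\int_0^\infty2u^{-3}\min\{1,u^{d-1}/\epsilon\}\,du$.

By spherical concentration (Appendix D), the second is at most $\int_0^\infty\min\{1,2\exp(-dy/2)/\epsilon\}\,dy$. Evaluating these two integrals gives the bounds. □

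For $X\sim N(0,I_d)$, a *probe at $w$* is a function

$$\Phi(x)=g(x)\{\phi_I(w\cdot x)-1\}.$$

Here $g(x)=v_0+v\cdot x$, with $v\perp w$ and $v_0^2+\|v\|^2\le1$. The set $I\subset[-1,1]$ is a nondegenerate interval, and $\phi_I=\mathbf 1_I/P(w\cdot X\in I)$.

**Lemma 4.** [`lem:probes`] (Gaussian probes) *Let $d\ge4$, let $G$ be measurable, and let $0<\xi\le1$. Outside a set of directions of measure at most $6\exp(-c\xi^4d)$, every probe satisfies $|\mathbb E[\mathbf 1_G\Phi]|\le\xi$.*

*Proof. Step 1: two probes.* For probes at $w,w'$ with $a=a(w,w')>0$, we show that

$$|\mathbb E\,\Phi\Phi'|\le C\big(|w\cdot w'|+|v\cdot w'|+|v'\cdot w|\big)/a.\tag{5}$$

Let $Q$ project onto the span of $w,w'$, and put $H=\{\phi_I(w\cdot X)-1\}\{\phi_{I'}(w'\cdot X)-1\}$. The planar Gaussian density times $1+\|y\|^2$ is bounded. The two strips meet in area $|I||I'|/a$, and $\phi_I\le C/|I|$. Expanding $H$ therefore gives

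$$\mathbb E[(1+\|QX\|^2)|H|]\le C/a .$$

Since $\mathbb E[|gg'|\mid QX]\le C(1+\|QX\|^2)$, we get $\mathbb E|\Phi\Phi'|\le C/a$. This proves (5) when $|w\cdot w'|\ge\frac12$.

Otherwise $a>\frac12$. Independence of $QX$ and $X-QX$ gives $\mathbb E[gg'\mid QX]=k+r(QX)$, where $k$ is a constant with $|k|\le1$ and

$$|r(y)|\le(\|Qv\|+\|Qv'\|)(\|y\|+\|y\|^2).$$

Here $\|Qv\|=|v\cdot w'|/a$ and $\|Qv'\|=|v'\cdot w|/a$. Also $|\mathbb EH|\le C|w\cdot w'|$, because the joint density of $(w\cdot X,w'\cdot X)$ divided by the product of its marginals is $1+O(|w\cdot w'|)$ on $[-1,1]^2$. This proves (5).

*Step 2: averaging.* Let $\mathcal W$ be the set of directions having a probe with $\mathbb E[\mathbf 1_G\Phi]>\xi$. Probes are closed under negation, so it suffices to bound $\epsilon=\sigma(\mathcal W)$, which we may assume positive. By continuity, such probes $\Phi_w$ can be selected measurably, using rational $v_0$, rational endpoints, and projections of rational vectors onto $w^\perp$.

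With $\nu=\sigma(\cdot\mid\mathcal W)$ and $y=d^{-1}\log(6/\epsilon)$,

$$\xi^2\le\mathbb E\Big(\int\Phi_w\,d\nu\Big)^2=\iint\mathbb E\,\Phi_w\Phi_{w'}\,d\nu\,d\nu\le C\sqrt y\,\exp(2y).$$

Fubini's theorem applies because $\mathbb E|\Phi\Phi'|\le C/a$. The last step applies Cauchy–Schwarz and Lemma 3 to each term of (5). Hence $y\ge c\xi^4$. □

## B Empirical-Process Details

For $P\in\mathcal Q(\theta)$ and every measurable $H$,

$$\int_H|\tau|\,dP_X\ge c\,P_X(H)^\kappa .\tag{6}$$

Indeed, at least half the mass of $H$ has $|\tau|>\{P_X(H)/(2C_m)\}^{1/\alpha}$.

**Lemma 5.** [`lem:deviation`] (Localized deviations) *Fix a set $G$, a number $0<q\le1$, and a function $\varphi(O)$. Suppose that on $\{X\in G\}$ we have $|\varphi|\le4/q$, $\mathbb E[\varphi^2\mid X]\le16/q$, and $|\mathbb E[\varphi\mid X]|\le4$. Let $m$ and $\hat m$ be the population and empirical masses of $D(\theta,\theta')\cap G$. With probability at least $1-n^{-2}$, for all $\theta,\theta'$,*

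$$\big|(P_n-P)[(\pi_\theta-\pi_{\theta'})\varphi\mathbf 1_G]\big|\le C\big(\sqrt{m\Lambda/q}+\Lambda/q\big),\qquad C^{-1}\le\frac{\hat m+\Lambda}{m+\Lambda}\le C,$$

*where $C$ is universal.*

*Proof.* Let $\bar\varphi=\mathbb E[\varphi\mid X]$. Consider the sets $\{\pi_\theta=1,\pi_{\theta'}=0\}\cap G\cap\{\pm\bar\varphi>u\}$, with $u\in\mathbb R$. They select at most $n^{Cd}$ subsets from $2n$ points. The relative deviation inequality (Appendix D) gives, with probability at least $1-n^{-2}/2$,

$$|P_nH-PH|\le C(\sqrt{\Lambda\,PH}+\Lambda)\qquad\text{for all such }H .$$

Taking $u<-4$ compares $m$ with $\hat m$. Integrating over $u\in[0,4]$ bounds the contribution of $\bar\varphi$.

Given the covariates, there are at most $n^{Cd}$ patterns of $\pi_\theta-\pi_{\theta'}$. Bernstein's inequality and a union bound control the contribution of $\varphi-\bar\varphi$ by $C(\sqrt{\hat m\Lambda/q}+\Lambda/q)$, with failure probability at most $n^{-2}/2$. □

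**Lemma 6.** [`lem:stratified`] (Errors of the stratified rule) *Assume positivity and let $P\in\mathcal Q(\theta)$. Put $D=D(\theta,\tilde\theta_n)$ and $m_q=P_X(D\cap G_q)$. With probability at least $1-1/n$, both of the following hold.*

*(a) For every stratum, $\int_{D\cap G_q}|\tau|\,dP_X\le C\min\{m_q,\sqrt{m_q\Lambda/q}\}$.*

*(b) If $u$ is a power of two with $u/2<|\tilde\theta_n-\theta|\le u$, then, for a constant $C_1$,*

$$M_u\big(\{p\le C_1\Lambda u^{1-2\kappa}\},\theta\big)>c_1/4 .$$

*Proof.* Apply Lemma 5 to $\Gamma$ on each of the at most $\log_2n$ strata with $q\ge1/n$, and work on the resulting event.

(a) Since $\mathbb E[\Gamma\mid X]=\tau$, every population comparison against the oracle is nonpositive. Hence $T(\tilde\theta_n)\le T(\theta)\le C$. Take the oracle as the competitor in $T(\tilde\theta_n)$ and use Lemma 5 again. This gives

$$\int_{D\cap G_q}|\tau|\,dP_X\le C\big(\sqrt{m_q\Lambda/q}+\Lambda/q\big),$$

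which proves (a) when $m_q\ge\Lambda/q$. In the other case, which includes every $q<1/n$, use $|\tau|\le2$.

(b) Put $q'=C_1\Lambda u^{1-2\kappa}$ and suppose the claim fails. Lemma 1(b) gives $P_X(D\cap\{p>q'\})\ge c_1u/4$, and Lemma 1(c) gives $m_q\le Cu$. Combining (6) with the sum of (a) over $q>q'/2$ yields

$$cu^\kappa\le C\sqrt{u\Lambda/q'}=CC_1^{-1/2}u^\kappa .$$

This is false when $C_1$ is large. □

## C Testing and Witness-Law Details

Every witness has $Y=0$ under control and $Y\in\{-1,1\}$ under treatment, with mean $\tau(X)\in[-\frac12,\frac12]$.

**Lemma 7.** [`lem:testing`] (Two-point bound) *For two witnesses with the same design and any learner,*

$$\mathbb E_PR_P(\pi_n)+\mathbb E_{P'}R_{P'}(\pi_n)\ge\frac\Delta2\exp\Big\{-2n\int e(\tau-\tau')^2dP_X\Big\},$$

*where $\Delta=\int_{\{\tau\tau'<0\}}\min\{|\tau|,|\tau'|\}\,dP_X$.*

*Proof.* Every rule has $R_P(\pi)+R_{P'}(\pi)\ge\Delta$. So the left side is at least $\Delta\int\min\{dP^{\otimes n},dP'^{\otimes n}\}$. Moreover,

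$$\mathrm{KL}(P,P')\le\chi^2(P,P')=\int\frac{e(\tau-\tau')^2}{1-\tau'^2}\,dP_X .$$

Apply the affinity bound in Appendix D. □

**Cantor witnesses.** Fix $w$ and $0<s\le1$, and write $z=w\cdot x$. The level-0 interval is $[-\frac14,\frac14]$, with half-length $\delta_0=\frac14$.

Given level $k-1$, choose an integer $N_k$ such that $l_k=\delta_{k-1}/N_k\le\delta_{k-1}^k$. Divide each level-$(k-1)$ interval into $2N_k$ cells of length $l_k$. In each cell, keep the concentric closed interval of half-length

$$\delta_k=l_k^{1/s}/8 .$$

Let $F$ be the resulting Cantor set. Let $\nu$ be the probability measure on $F$ that gives equal mass to the intervals of each level.

Let $U_k$ be the union of the level-$k$ intervals, each doubled about its center, and put $f_k=\delta_k/l_k\le\frac18$. The sets $U_k$ decrease to $F$. They satisfy $|U_k|\le2f_k$ and $|U_k|\le|U_{k-1}|/2$, so $F$ is null. Given $\frac12\ge q_1\ge q_2\ge\dots>0$, define

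$$e=q_k\ \text{ when }z\in U_k\setminus U_{k+1}\ \ (k\ge1),\qquad e=\tfrac12\ \text{ elsewhere}.$$

For $t\in F$, let $z_j(t)$ be the center of its level-$j$ interval. For $z\ne t$, let $j$ be the first index with $|z-z_j(t)|>2\delta_j$, and put

$$\tau_t(x)=2^{-1-1/\alpha}\operatorname{sign}(z-t)\min\{1,|z-z_j(t)|\}^{1/\alpha}.$$

Set $\tau_t=0$ at $z=t$, and call the resulting witness $P_t$. Since $\frac12\le|z-t|/|z-z_j(t)|\le\frac32$,

$$c\min\{1,|z-t|\}^{1/\alpha}\le|\tau_t|\le|z-t|^{1/\alpha}.\tag{7}$$

Thus $P_t\in\mathcal P((w,t))$.

**Lemma 8.** [`lem:cantor`] (Many hard populations) *Suppose the integers $n_k$ satisfy $n_kq_k\delta_k^{2\kappa-1}\le2$. For every learner, the set*

$$F'=\{t\in F:\ \mathbb E_{P_t}R_{P_t}(\pi_{n_k})\ge c\delta_k^\kappa\text{ for infinitely many }k\}$$

*has dimension at least $s$.*

*Proof. Step 1: $\nu(F')\ge\frac12$.* Swap the two halves of every level-$k$ interval by translation. This gives a $\nu$-preserving involution $t\mapsto t'$ of $F$ with $|t-t'|=\delta_k$.

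The contrasts $\tau_t,\tau_{t'}$ agree outside their common doubled interval. Inside it, $e\le q_k$ almost everywhere, and both contrasts are $O(\delta_k^{1/\alpha})$. Hence

$$n_k\int e(\tau_t-\tau_{t'})^2dP_X\le Cn_kq_k\delta_k^{2\kappa-1}\le C .$$

On the middle third between $t$ and $t'$ the signs differ, so (7) gives $\Delta\ge c\delta_k^\kappa$. By Lemma 7, one member of each pair has expected regret at least $c\delta_k^\kappa$. The Borel set of such $t$ has $\nu$-mass at least $\frac12$ for each $k$. The upper limit of these sets therefore also has mass at least $\frac12$.

*Step 2: dimension.* A level-$k$ cell has mass

$$\nu_k=\frac{\nu_{k-1}l_k}{2\delta_{k-1}}\le l_k^{1-1/k}.$$

Fix $0<s'<s$. For large $k$, $\nu_k\le(8\delta_k)^{s'}$. An interval of length $u\in[\delta_k,\delta_{k-1})$ meets at most $3\max\{1,u/l_k\}$ level-$k$ cells. Its mass is therefore at most

$$3\max\{\nu_k,\ \nu_{k-1}u/\delta_{k-1}\}\le24u^{s'}.$$

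Every sufficiently fine cover of $F'$ by intervals $I_i$ thus has $\sum_i|I_i|^{s'}\ge1/48$. Hence $\dim F'\ge s'$ for every $s'<s$. □

## D Verification Note

The proofs have not been machine-checked. Apart from elementary probability inequalities, they use the following published results.

1. **Frostman's lemma** [Mattila, 1995, Theorem 8.8]. A Borel subset of Euclidean space of dimension greater than $s$ carries a probability measure giving mass at most $Cu^s$ to every ball of radius $u$.
2. **Weak maximal inequality** [Mattila, 1995, Theorem 2.19]. For a finite measure $m$ on $\mathbb R$, the set $\{t:\sup_{u>0}m([t-u,t+u])/u>\lambda\}$ has length at most $Cm(\mathbb R)/\lambda$.
3. **Relative deviations** [Boucheron et al., 2005, Theorem 5.1]. Suppose a pointwise measurable class selects at most $N$ subsets from $2n$ points, and put $x=\log(8N/\epsilon)/n$. With probability at least $1-\epsilon$, all its members satisfy $|P_nH-PH|\le C(\sqrt{x\,PH}+x)$.
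4. **Maximal inequality** [van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1]. For a pointwise measurable VC class of sets and a fixed function $\varphi$, $\mathbb E\sup_H|(P_n-P)\varphi\mathbf 1_H|^2\le CP\varphi^2/n$. The constant depends only on the VC dimension.
5. **Spherical concentration** [Ball, 1997, Lemma 2.2]. For $\|v\|\le1$, $\sigma\{|v\cdot w|>u\}\le2\exp(-du^2/2)$.
6. **Affinity bound** [Tsybakov, 2009, Lemma 2.6]. $\int\min\{dP,dQ\}\ge\frac12\exp\{-\mathrm{KL}(P,Q)\}$.

## E Proofs of the main results

*Proof of Proposition 1.*

*1. The basic inequality.* With the nuisance estimates held fixed, direct calculation gives

$$\mathbb E[\psi\mid X]=\omega\tau+(\hat e-e)(\hat\mu_0+\hat\mu_1-\mu_0-\mu_1),\qquad\omega=e(1-\hat e)+(1-e)\hat e .$$

The weight $\omega$ is a convex combination of $e$ and $1-e$. So $\omega\ge p$ for every estimate $\hat e$. Also $|\psi|\le4$.

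Put $\hat\delta=|\hat\theta_n-\theta|$ and $h=q\lambda^\kappa$. Visibility at $\theta'=-\theta$ forces $\lambda\le1$ and $q\le1$, so $h\le1$. By visibility and (6),

$$\int_{D(\theta,\hat\theta_n)}\omega|\tau|\,dP_X\ge2c_2h\hat\delta^\kappa$$

for a constant $c_2>0$. Let $P_{n,k}$ and $\psi_k$ be the empirical measure and score of fold $k$, and define

$$Z(\delta)=\max_k\sup_{|\theta'-\theta|\le\delta}\big|(P_{n,k}-P)[(\pi_{\theta'}-\pi_\theta)\psi_k]\big| .$$

Let $\hat b$ be the random variable whose mean defines $b_n$. Since $\hat\theta_n$ maximizes the criterion,

$$2c_2h\hat\delta^\kappa\le Z(\hat\delta)+\hat b.\tag{8}$$

*2. The dimension-free bound.* Apply Lemma 5 to each fold, conditionally on the other, with $G=\mathbb R^d$ and its parameter $q$ equal to one. Together with Lemma 1(c), it gives $Z(\delta)\le C(\sqrt{\delta\Lambda}+\Lambda)$ for all $\delta$, outside an event of probability $C/n^2$. Solving (8),

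$$\hat\delta^\kappa\le C\{(\Lambda/h^2)^{A_\alpha}+\Lambda/h+\hat b/h\}.$$

If $\Lambda\le h^2$, the first term absorbs the second and the contribution of the failure event. Otherwise (2) follows from $\hat\delta\le3$. The regret bound follows from Lemma 1(c).

*3. Removing the logarithm.* Under Assumption 2, all functions defining $Z(\delta)$ vanish outside $S_{B\delta}(\theta)$, which has mass at most $C\delta$. The maximal inequality gives $\mathbb EZ(\delta)^2\le C\delta/n$.

Put $u_j=2^j(nh^2)^{-1/(2\kappa-1)}$ for $j\ge0$. By (8),

$$c_2h\hat\delta^\kappa\le\hat b+Z(u_0)+\sum_{j\ge1}\big(Z(u_j)-c_2hu_{j-1}^\kappa\big)_+ .$$

Use $(z-y)_+\le z^2/(4y)$ and $\kappa>1$. The expectation of the right side is at most

$$b_n+C\sqrt{u_0/n}+\frac{C}{nh}\sum_{j\ge1}u_j^{1-\kappa}\le b_n+Chu_0^\kappa .$$

Dividing by $c_2h$ finishes the proof. □

*Proof of Theorem 1.*

(a) Let $E_k=\{p\le1/k\}$ and

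$$\mathcal E=\bigcap_{k\ge1}\Big\{\theta:\sup_{u>0}M_u(E_k,\theta)>c_1/2\Big\}.$$

This is a countable intersection of open sets. By (4), each $\theta\notin\mathcal E$ is $(1/k,c_1/2)$-visible for some $k$, so Proposition 1 gives both bounds.

Suppose $\dim\mathcal E>1$. Frostman's lemma, with an exponent above one, gives a probability measure $\nu$ on $\mathcal E$ such that

$$I=\iint\frac{d\nu(\theta)\,d\nu(\theta')}{\min\{|\theta-\theta'|,|\theta+\theta'|\}}<\infty .$$

For each $k$, select widths $u(\theta)$ with $M_{u(\theta)}(E_k,\theta)>c_1/2$ on $\mathcal E$. Lemma 2 gives $c_1^2/4\le CI\,P_X(E_k)$. Positivity makes the right side tend to zero, a contradiction.

(b) Fix $w$ and put $\delta=n^{-1/(2\kappa-1)}$. For $\theta=(w,t)$ and $\theta'=(w,t+\delta)$ in $\Theta$, let

$$h(x)=\tfrac12\min\{1,|\ell_\theta(x)|,|\ell_{\theta'}(x)|\}^{1/\alpha},\qquad\tau=(2\pi_\theta-1)h,\qquad\tau'=(2\pi_{\theta'}-1)h .$$

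These witnesses belong to $\mathcal P(\theta)$ and $\mathcal P(\theta')$, and they differ only between the two boundaries. Hence $\int e(\tau-\tau')^2dP_X\le C\delta^{2\kappa-1}=C/n$ and $\Delta\ge c\delta^\kappa=cn^{-A_\alpha}$.

Let $V_n(t)$ be the largest expected regret among the at most two witnesses so constructed with oracle $(w,t)$. It is Borel in $t$, and Lemma 7 gives

$$\max\{V_n(t),V_n(t+\delta)\}\ge c_3n^{-A_\alpha}.$$

For each $N$, the set $\{t:V_n(t)<c_3n^{-A_\alpha}\text{ for all }n\ge N\}$ is therefore disjoint from arbitrarily small translates of itself. By continuity of translation in $L_1$, it is null. Take the union over $N$.

(c) Use the Cantor witnesses with $s=1$. Choose increasing $n_k$ with $\varepsilon_{n_k}\le\delta_k^\kappa/k$, and put $q_k=1/(2n_k)$. By Lemma 8, the stated set has dimension at least one. It lies in a line segment, so its dimension equals one. □

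*Proof of Proposition 2.* Fix $\vartheta$ and let $H_\delta=\bigcup_j\{|g_j(\cdot,\vartheta)-t_j|\le\delta\}$. This set contains $D(\theta,\theta')$ whenever $|\theta-\theta'|\le\delta$.

Apply the weak maximal inequality to the law of each $g_j(X,\vartheta)$, and to the part of that law coming from $\{p\le1/k\}$. The latter measures decrease, and their masses tend to zero. So for almost every $t$,

$$\sup_\delta\frac{P_X(H_\delta)}\delta<\infty,\qquad\lim_{k\to\infty}\ \sup_\delta\frac{P_X(H_\delta\cap\{p\le1/k\})}\delta=0 .$$

The second relation and the assumed lower bound on disagreement give visibility. The first gives the envelope needed in Step 3 of the proof of Proposition 1. Steps 1 and 3 of that proof use no other geometry. □

*Proof of Theorem 2.*

(a) Let $\mathcal W$ contain the directions $w$ for which $M_u(\{p\le q\},(w,t))>c_1/2$ for some $u$ and $t$. By (4), all other directions give visible rules.

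Suppose $\epsilon=\sigma(\mathcal W)>0$. Select $t(w)$ and $u(w)$ measurably, and draw $w$ uniformly from $\mathcal W$. Lemmas 2 and 3 give

$$c_1^2/4\le C(1-\eta)\,\epsilon^{-1/(d-1)},$$

which is the required bound on $\epsilon$.

(b) Let $G=\{p>q\}$. A variable $g\sim N(v_0,1-v_0^2)$ satisfies $P(|g|\le u)\le Cu$ uniformly in $v_0\in[-1,1]$, since its law has a uniformly bounded density on $[-\frac14,\frac14]$. Hence there is a universal $c_4\in(0,1]$ such that $\mathbb E[|g|\mathbf 1_H]\ge c_4\eta^2$ for every event $H$ of probability at least $\eta/2$.

Set $\xi=c_4\eta^2/4$ and $\zeta=c_4\eta^2/8$. Let $\mathcal W$ be the exceptional set of Lemma 4 for this $\xi$. It has the stated measure.

Fix $w\notin\mathcal W$, any intercept $t$, and $\theta'\ne\theta=(w,t)$. Take $\delta$ and $g$ from Lemma 1. Let $P_\pm$ and $\mathbb E_\pm$ denote conditioning on $\{0<\pm\ell_\theta<\zeta\delta/3\}$. Under both conditional laws, $g(X)\sim N(v_0,1-v_0^2)$. The probes built from $1$ and from $g$ give

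$$P_\pm(G)\ge\eta-\xi\ge\eta/2,\qquad\mathbb E_-[g\mathbf 1_G]-\mathbb E_+[g\mathbf 1_G]\le2\xi .$$

Put $m_\pm=P_\pm(G\cap\{\pm g>\zeta\})$. Use $g=2g_+-|g|=|g|-2g_-$, together with Cauchy–Schwarz and $\mathbb E_\pm g^2=1$. Then

$$\mathbb E_+[g\mathbf 1_G]\le2\zeta+2\sqrt{m_+}-c_4\eta^2,\qquad\mathbb E_-[g\mathbf 1_G]\ge c_4\eta^2-2\zeta-2\sqrt{m_-}.$$

It follows that $\sqrt{m_+}+\sqrt{m_-}\ge c_4\eta^2-2\zeta-\xi=c_4\eta^2/2$. By (3),

$$P_X(D(\theta,\theta')\cap G)\ge c\zeta\delta(m_++m_-)\ge c\eta^6\delta .$$

The regret bounds in both parts follow from Proposition 1. □

*Proof of Theorem 3.*

(a) The failure event in Lemma 6 contributes at most $2/n$ to expected regret. On its complement, either the regret is zero or part (b) of that lemma applies to some power of two $u$. Assumption 4 then gives

$$c_1u/4\le C_o(C_1\Lambda u^{1-2\kappa})^{1/\gamma},\qquad\text{so}\qquad u^{\gamma+2\kappa-1}\le C\Lambda.\tag{9}$$

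The regret is at most $Cu^\kappa\le C\Lambda^{r_0}$, which proves the first claim.

Fix $s<s_1<1$ and put $\beta=\gamma(1-s_1)$. Let $\mathcal N$ be the Borel set of $\theta$ at which $M_u(\{p\le u^\beta\},\theta)$ does not tend to zero as $u\downarrow0$ through powers of two. We claim that $\dim\mathcal N\le s_1$.

Otherwise $\mathcal N$ carries a Frostman measure $\nu$ with some exponent $s_2\in(s_1,1)$. At constant width $u$, the double integral in the second form of Lemma 2 is at most $C\sum_{j\ge0}(2^ju)^{s_2-1}\le Cu^{s_2-1}$. Therefore

$$\int M_u(\{p\le u^\beta\},\theta)\,d\nu\le C\big(u^{1-s_1}u^{s_2-1}\big)^{1/2}.$$

This is summable over $u=2^{-j}$. So the integrand tends to zero $\nu$-almost everywhere, contradicting $\nu(\mathcal N)=1$.

Now let $\theta\notin\mathcal N$. By (9), $u\to0$ uniformly over $P$. For large $n$, Lemma 6(b) thus forces $C_1\Lambda u^{1-2\kappa}>u^\beta$. The regret is then at most

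$$C\Lambda^{\kappa/(\beta+2\kappa-1)}=C\Lambda^{r_{s_1}}.$$

Since $r_{s_1}>r_s$, the set in the theorem is contained in $\mathcal N$. Let $s_1\downarrow s$.

(b) Use the Cantor witnesses with $q_k=f_k^\gamma/2$. Here $f_k=8^{-s}\delta_k^{1-s}$ decreases to zero. For $q<\frac12$, let $k$ be the first index with $q_k\le q$. Then

$$P_X\{p\le q\}\le C|U_k|\le Cf_k\le Cq^{1/\gamma},$$

so Assumption 4 holds. Take $n_k=\lceil(q_k\delta_k^{2\kappa-1})^{-1}\rceil$. Then $\delta_k^\kappa\asymp n_k^{-r_s}$, and Lemma 8 gives the dimension bound.

It remains to check (1) for $s\ge\alpha/(1+\alpha)$. If $q\ge\frac12$, it follows from the margin condition. If $u$ is at least the constant $c$ in (7), it follows from Assumption 4. In the remaining case, $|\tau_t|\le u$ confines $z$ to an interval of length $Cu^\alpha$. With $k$ as above, this interval meets $U_k$ in length at most $C(f_ku^\alpha+\delta_k)$.

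Since $q\le c_ou^\gamma$, we have $f_k\le(2q)^{1/\gamma}\le Cu$. Since $1/(1-s)\ge1+\alpha$,

$$\delta_k\le Cf_k^{1+\alpha}\le Cu^\alpha f_k .$$

The probability in (1) is therefore at most $Cu^\alpha q^{1/\gamma}$. □

*Proof of Theorem 4.*

(a) Fix $w$. By the weak maximal inequality and Assumption 4, the set of $t$ with $\sup_uM_u(\{p\le2^{-j}\},\theta)>j^22^{-j/\gamma}$ has length at most $Cj^{-2}$. By Borel–Cantelli, for almost every $t$,

$$\sup_{u>0}M_u(\{p\le2^{-j}\},\theta)\le C_\theta j^22^{-j/\gamma}\qquad(j\ge1).\tag{10}$$

Fix such a $t$ and work on the event of Lemma 6. The right side of (10) tends to zero. So part (b) of that lemma forces $C_1\Lambda u^{1-2\kappa}$ to exceed a positive constant depending on $\theta$ and the design. Thus

$$|\tilde\theta_n-\theta|\le\bar u:=C_\theta\Lambda^{1/(2\kappa-1)}.$$

Strata with $q<n^{-\gamma}$ have total mass at most $C/n$. For each of the other $O(\log n)$ strata, Lemma 1(c) and (10) give $m_q\le C_\theta(\log n)^2\bar uq^{1/\gamma}$. By Lemma 6(a), each contributes at most

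$$C_\theta(\log n)^2\,\bar u\,\min\Big\{q^{1/\gamma},\ (\Lambda/\bar u)^{1/2}q^{(1/\gamma-1)/2}\Big\}\le C_\theta(\log n)^2\,\bar u^{1-\chi}\Lambda^\chi .$$

For $\gamma\le1$, this uses the second entry of the minimum. For $\gamma>1$, it uses the geometric mean of the entries with weights $(\gamma-1)/(\gamma+1)$ and $2/(\gamma+1)$. Finally, $\bar u^{1-\chi}\Lambda^\chi\le C_\theta\Lambda^{\bar r}$, and summing over strata proves (a).

(b) Assumption 4 holds because $X_1$ and $X_2$ have bounded densities. For $\gamma\le1$, the claim follows from Theorem 1(b).

For $\gamma>1$, fix $w$ and choose $i\in\{1,2\}$ with $w_i^2\le\frac12$. Take the witnesses from the proof of Theorem 1(b), and put $y=(n\delta)^{-1/(1+\gamma)}$. Raise $h$ to $\frac12$ on

$$H=\{t\le w\cdot x<t+\delta,\ |x_i|\le y\}.$$

Raising $h$ preserves the margin condition, so the witnesses belong to $\mathcal Q(\theta)$ and $\mathcal Q(\theta')$.

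In the plane spanned by $w$ and the $i$th coordinate vector, the lines $w\cdot x=t$ and $x_i=0$ meet within distance $1/\sqrt2$ of the origin. Their angle is at least $\pi/4$. Hence $P_X(H)\asymp y\delta$ for large $n$.

The integral in Lemma 7 increases by at most $Cy^{1+\gamma}\delta=C/n$, while now $\Delta\ge cy\delta=cn^{-\bar r}$. The translation argument from Theorem 1(b) completes the proof. □
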